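# A Constant-Factor Approximation for the MST Spacing under Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum spanning tree spacing measures how well separated the groups of a clustering are. Laber and Murtinho studied its maximization over clusterings of $n$ points into $k$ groups of at least $L$ points each. Their algorithm loses a $\Theta(\log k)$ factor in the criterion and, when $n$ is close to $kL$, a factor of about 2 in the group sizes. They asked whether a constant approximation exists.

We answer this question and improve both factors. For every fixed $\epsilon>0$, we find in polynomial time a clustering whose groups have at least $\lfloor(1-\epsilon)L\rfloor$ points and whose value is at least $1/2-\epsilon$ times the optimum. Both kinds of loss are necessary unless $P=NP$. With the exact size constraint there is no constant approximation, and there is no approximation scheme even when the sizes are relaxed by any fixed factor larger than $2/3$.

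## 1 Introduction

A good clustering is expected to keep its groups far from each other. The minimum spanning tree spacing (MST-Sp), introduced by Laber and Murtinho [LM23], quantifies this by the cost of a cheapest tree connecting the groups. They proved that single-linkage maximizes it. Since single-linkage often returns tiny groups, they also considered $(k,L)$-*clusterings*, which have exactly $k$ groups, each with at least $L$ points.

Let $OPT$ be the largest MST-Sp of a $(k,L)$-clustering. As in [LM23], a $(\beta,\gamma)$-*approximation* is a polynomial-time algorithm that returns a $(k,\lfloor\beta L\rfloor)$-clustering with MST-Sp at least $\gamma\cdot OPT$. The main result of that paper (Theorem 4.6) is a
$$\left(\frac{(1-\epsilon)\rho}{2},\ \frac1{H_{k-1}}\right)\text{-approximation},\qquad\text{where }\rho=\min\Big\{\frac n{kL},2\Big\}\text{ and }H_{k-1}=\sum_{i=1}^{k-1}\frac1i .$$
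The existence of a constant approximation was left as its main open question.

**Our Results.** Our main result (Theorem 4.7) is a
$$(1-\epsilon,\ 1/2-\epsilon)\text{-approximation}$$
for every fixed $\epsilon>0$. It holds for all $n\ge kL$ and does not use the triangle inequality. For small $\epsilon$, the ratio exceeds $1/H_{k-1}$ whenever $k\ge5$. For the remaining values of $k$, and indeed for every fixed $k$, we solve the problem exactly (Proposition 3.4). We also give a simple greedy $(\rho/2,1/4)$-approximation, which does not violate the size constraint at all when $n\ge2kL$ (Theorem 4.2).

Two hardness results complement the main theorem. Unless $P=NP$:

- there is no $(1,\gamma)$-approximation for any constant $\gamma>0$ (Theorem 4.8);
- for some absolute constant $\gamma_0<1$, there is no $(\beta,\gamma_0)$-approximation for any $\beta>2/3$ (Theorem 4.9).

The main algorithm rests on the following view. At each distance threshold, the groups of an optimal clustering coalesce into blocks, and MST-Sp counts these blocks over all thresholds. The greedy algorithm recovers almost the whole contribution of the large blocks. An approximation scheme for a packing problem recovers almost the whole contribution of the small ones. We return the better of the two solutions.

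**Related Work.** The closest work is [LM23], and we know of no later improvement of its bounds. It also gives a $(1-\epsilon,1)$-approximation for the minimum spacing, by combining single-linkage with the machine covering scheme of [W97]. That criterion involves one threshold, whereas MST-Sp requires compatible decisions at all thresholds. For MST-Sp, [LM23, Theorem 4.7] rules out $(1,\gamma)$-approximations with $\gamma$ slightly above $(k-2)/(k-1)$, a ratio that tends to 1.

We use several known techniques:

- writing the weight of a spanning tree through component counts, as in [CRT05];
- rounding sizes and enumerating configurations [HS87, W97];
- the shifting technique [HM85];
- solving well-separated weight ranges independently and settling conflicts in favor of the heavier range, as done for matchings in [GP13].

Our reductions go through partitions into zero-sum sets, a problem shown NP-hard in [KKMR11], and use the greedy Gilbert–Varshamov construction of codes.

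## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points with a symmetric, non-negative, rational distance function $\mathrm{dist}$. Ties are allowed. We assume $k\ge2$ and $kL\le n$, and groups are always non-empty.

The *spacing* of two disjoint sets is the least distance between a point of one and a point of the other. For a clustering $\mathcal C$, let $G_{\mathcal C}$ be the complete graph on its groups, weighted by spacing. Then $\text{MST-Sp}(\mathcal C)$ is the weight of a minimum spanning tree (MST) of $G_{\mathcal C}$. We fix an optimal $(k,L)$-clustering $\mathcal C^*$, and write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$.

**Atoms.** For $t>0$, a set $S\subseteq\mathcal X$ is *$t$-isolated* if $\mathrm{dist}(x,y)\ge t$ for all $x\in S$ and $y\notin S$. The *$t$-atoms* are the connected components of the graph that joins points at distance less than $t$.

The $t$-isolated sets are exactly the unions of $t$-atoms, so they are closed under union, intersection and difference. They are also $t'$-isolated for every $t'\le t$. The atoms of all thresholds form a laminar family of fewer than $2n$ sets, namely the single-linkage hierarchy.

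**Blocks.** Let $P$ be a family of disjoint groups whose union is $t$-isolated, for instance a clustering of $\mathcal X$. Its *$t$-blocks* are the minimal non-empty $t$-isolated unions of groups of $P$. They partition $\bigcup P$, and this partition gets coarser as $t$ grows. We denote their number by $b_t(P)$. Equivalently, $b_t(P)$ is the largest number of disjoint non-empty $t$-isolated unions of groups of $P$.

## 3 Relating MST-Sp and blocks

We first express the criterion through the numbers $b_t$. We then give two tools for building clusterings with many blocks.

**Lemma 3.1.** For every clustering $\mathcal C$, $\ \text{MST-Sp}(\mathcal C)=\int_0^\infty(b_t(\mathcal C)-1)\,dt$.

*Proof.* The $t$-blocks correspond to the components formed by the edges of $G_{\mathcal C}$ lighter than $t$. Hence Kruskal's algorithm selects exactly $b_t(\mathcal C)-1$ edges of weight at least $t$. Integrate over $t$. ∎

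**Lemma 3.2.** Let $\lambda\ge1$ be an integer. Let $\mathcal C$ be a clustering whose groups have at least $\lambda$ points and satisfy $\sum_{C\in\mathcal C}\lfloor|C|/\lambda\rfloor\ge k$. In polynomial time we can find a $(k,\lambda)$-clustering $\mathcal C'$ with $b_t(\mathcal C')\ge\min\{k,b_t(\mathcal C)\}$ for all $t$.

*Proof.* If $|\mathcal C|\le k$, split each group $C$ into at most $\lfloor|C|/\lambda\rfloor$ groups of size at least $\lambda$, so as to get exactly $k$ groups. Splitting never decreases $b_t$.

If $|\mathcal C|>k$, repeatedly merge two groups of minimum spacing until $k$ groups remain. Consider a merge at spacing $s$. For $t>s$, the two groups were already in the same $t$-block, so $b_t$ does not change. For $t\le s$, every group is $t$-isolated after the merge, so $b_t\ge k$. ∎

Let $T$ be a finite set of thresholds and, for each $t\in T$, let $\Pi_t$ be a partition of $[m]$. Let $S$ be $t$-isolated for all $t\in T$. A coloring $S\to[m]$ *fits* $(\Pi_t)_{t\in T}$ if, for every $t\in T$, each $t$-atom in $S$ takes all its colors from a single class of $\Pi_t$. The *profile* of a coloring is the vector that counts the points of each color.

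**Lemma 3.3.**

(a) If a fitting coloring uses all $m$ colors, its color classes form a family $P$ with $b_t(P)\ge|\Pi_t|$ for all $t\in T$.

(b) Every partition $P$ of $S$ into $m$ groups, viewed as a coloring, fits some $(\Pi_t)_{t\in T}$ with $|\Pi_t|=b_t(P)$.

(c) The profiles of all fitting colorings of $S$, with one coloring for each, can be computed in time $(|T|+1)\,n^{O(m)}$.

*Proof.* For (a), the points whose colors lie in a given class of $\Pi_t$ form a non-empty union of $t$-atoms. For (b), let the classes of $\Pi_t$ be given by the $t$-blocks of $P$.

For (c), start from single points, whose profiles are the unit vectors, and scan $T$ in increasing order. For a $t$-atom, form all sums of one profile from each of its parts at the previous stage. Keep the sums whose support lies in one class of $\Pi_t$. At the end, form the sums over the parts of $S$ at the last stage. Adding one part at a time, we never store more than $(n+1)^m$ vectors per set. ∎

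**Proposition 3.4.** An optimal $(k,L)$-clustering can be found in time $n^{O(k)}$.

*Proof.* Let $T$ be the set of positive distances. Enumerate the $n^{O(k)}$ trees on $[k]$ whose edge weights are input distances. For each tree, let $\Pi_t$ consist of the components formed by its edges lighter than $t$. Use Lemma 3.3(c) to look for a fitting coloring of $\mathcal X$ with at least $L$ points of every color. Return the best clustering found.

When the tree is an MST of $G_{\mathcal C^*}$, the clustering $\mathcal C^*$ fits, so some $\mathcal C$ is found. By Lemma 3.3(a), $b_t(\mathcal C)\ge b_t(\mathcal C^*)$ for all $t\in T$, and hence for all $t>0$. By Lemma 3.1, $\mathcal C$ is optimal. ∎

The hardness result of [LM23] is described there as holding for fixed $k$. In its reduction, however, $k$ grows with the instance, and Proposition 3.4 shows that this is necessary unless $P=NP$.

## 4 Keeping all groups large

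### 4.1 A greedy algorithm

Our first algorithm goes down the single-linkage hierarchy and splits a group as soon as the size constraint allows it.

> **Algorithm 1:** `GreedySplit`$(q)$
>
> 1. $\mathcal G\leftarrow\{\mathcal X\}$.
> 2. For each positive distance $t$, in decreasing order: while $|\mathcal G|<q$ and some group of $\mathcal G$ can be split into two $t$-isolated sets with at least $L$ points each, perform such a split.
> 3. Return $\mathcal G$.

Each test is a subset-sum problem on atom sizes that add up to at most $n$, so the algorithm runs in polynomial time.

Consider the run with $q=\infty$. For $t>0$, let $\mathcal G_t$ be its clustering after all distances that are at least $t$ have been processed, and let $g_t=|\mathcal G_t|$. The groups of $\mathcal G_t$ are $t$-isolated, and none can be split into two $t$-isolated sets of size at least $L$. The output of `GreedySplit`$(q)$ either refines $\mathcal G_t$ or is a coarsening of $\mathcal G_t$ with $q$ groups. Hence it satisfies
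$$b_t\ge\min\{q,g_t\}\quad\text{for all }t>0.\tag{1}$$

For a $t$-isolated set $S$, let $\mu_t(S)=\sum_A\min\{|A|,L\}$, where $A$ ranges over the $t$-atoms in $S$. Note that $\mu_t(S)\ge L$ if and only if $|S|\ge L$.

**Lemma 4.1.** For every $t>0$:

(a) at most $g_t$ of the $t$-atoms have $L$ or more points;

(b) $\mu_t(\mathcal X)<3Lg_t$;

(c) if $g_t=1$, then $b_t(\mathcal C^*)=1$.

*Proof.* A group of $\mathcal G_t$ containing two atoms of size at least $L$ could be split, which gives (a).

For (b), suppose that a group $G\in\mathcal G_t$ has $\mu_t(G)\ge3L$. Collect its atoms one by one until their union $S$ has $\mu_t(S)\ge L$. Then $\mu_t(S)<2L$, so $\mu_t(G\setminus S)>L$ and $G$ could be split.

For (c), if $b_t(\mathcal C^*)\ge2$, then a $t$-block of $\mathcal C^*$ and its complement give a split of $\mathcal X$. ∎

**Theorem 4.2.** There is a $(\rho/2,1/4)$-approximation for the MST-Sp criterion.

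*Proof.* Let $\mathcal G$ be the output of `GreedySplit`$(k)$ and let $\lambda=\max\{1,\lfloor\rho L/2\rfloor\}\le L$. If $\lambda>1$, then $\sum_{G\in\mathcal G}\lfloor|G|/\lambda\rfloor\ge n/(2\lambda)\ge k$. If $\lambda=1$, this sum is $n\ge k$. So Lemma 3.2 and (1) give a $(k,\lambda)$-clustering with $b_t\ge\min\{k,g_t\}$.

Every $t$-block of $\mathcal C^*$ has $\mu_t\ge L$, so $b_t(\mathcal C^*)\le3g_t-1$ by Lemma 4.1(b). For $g_t\ge2$ this yields $b_t(\mathcal C^*)-1\le4(g_t-1)$. For $g_t=1$ the same inequality follows from Lemma 4.1(c). Since also $b_t(\mathcal C^*)\le k$, Lemma 3.1 completes the proof. ∎

### 4.2 The large blocks

From now on we fix $0<\epsilon<1/2$ and set
$$M=\lceil4/\epsilon\rceil>8,\qquad\delta=1/M,\qquad\lambda=\lfloor(1-\epsilon)L\rfloor .$$
If $\lambda=0$, the output has no size constraint and single-linkage achieves at least $OPT$ [LM23, Theorem 3.2]. We therefore assume $\lambda\ge1$.

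A block of $\mathcal C^*$ is *large* if it has more than $ML$ points, and *small* otherwise. Let $\ell_t$ be the number of large $t$-blocks, and define
$$\mathrm{Large}=\int_0^\infty(\ell_t-1)^+dt,\qquad\mathrm{Small}=OPT-\mathrm{Large}.$$

**Lemma 4.3.** In polynomial time we can find a $(k,\lambda)$-clustering $\mathcal A_1$ with $\text{MST-Sp}(\mathcal A_1)\ge(1-6\delta)\,\mathrm{Large}$.

*Proof.* Let $q=\max\{1,\lfloor n/(ML)\rfloor\}$ and let $\mathcal G$ be the output of `GreedySplit`$(q)$. Lemma 3.2 applies to $\mathcal G$. This is clear if $q=1$, and otherwise
$$\sum_{G\in\mathcal G}\Big\lfloor\frac{|G|}\lambda\Big\rfloor\ge\frac n\lambda-q\ge(1+\epsilon-\delta)\frac nL\ge k .$$
By (1), we obtain a $(k,\lambda)$-clustering $\mathcal A_1$ with $b_t(\mathcal A_1)\ge\min\{k,q,g_t\}$. Since $\ell_t\le\min\{k,q\}$, by Lemma 3.1 it suffices to show that $g_t-1\ge(1-6\delta)(\ell_t-1)^+$.

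For $g_t=1$ this follows from Lemma 4.1(c), so let $g_t\ge2$. By Lemma 4.1(a), at most $g_t$ large blocks contain a $t$-atom of size at least $L$. Every other large block $B$ has $\mu_t(B)=|B|>ML$, so by Lemma 4.1(b) there are at most $3\delta g_t$ of them. Thus
$$\ell_t-1\le g_t-1+3\delta g_t\le(1+6\delta)(g_t-1).\qquad∎$$

### 4.3 The small blocks

Let $\tau_i=(1+\delta)^i$ for $i\in\mathbb Z$, and let $r$ be the least integer with $(1+\delta)^r\ge M^5$.

A *piece of level $j$* is a non-empty family $P$ of disjoint groups whose union is $\tau_j$-isolated. Its *value* is
$$\mathrm{val}(P)=\sum_{i=j-r}^{j}(\tau_i-\tau_{i-1})\,b_{\tau_i}(P).$$
All our pieces will have at most $M$ groups. Since $b_t(P)$ is non-increasing in $t$, they satisfy
$$\tau_j/2\ \le\ \mathrm{val}(P)\ \le\ \int_0^{\tau_j}b_t(P)\,dt\ \le\ M\tau_j.\tag{2}$$

The value of a collection of pieces is the sum of their values. A *packing* is a collection of pieces with pairwise disjoint point sets. It is *strict* if each piece has at most $ML$ points and each group has at least $L$ points.

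A collection with $f$ groups and $N$ points in total, both counted with multiplicity, is *admissible* if
$$f\le k-1\qquad\text{and}\qquad N+(k-f)\lambda\le n.$$
For a packing, this says that enough points are left to form the missing groups.

**Lemma 4.4.** There is an admissible strict packing of value at least $(1-2\delta)\,\mathrm{Small}$ in which every level has the form $\lfloor\log_{1+\delta}d\rfloor$ for a positive input distance $d$.

*Proof.* The partitions of $\mathcal X$ into $t$-blocks of $\mathcal C^*$ form a finite chain. Take the finest one that has a large block, and let $C_0$ be a group of $\mathcal C^*$ inside such a block. If no large block ever occurs, take any group. Then $C_0$ lies in a large $t$-block whenever $\ell_t\ge1$. Hence the number of small $t$-blocks that avoid $C_0$ is
$$s_t=b_t(\mathcal C^*)-1-(\ell_t-1)^+,$$
and $\mathrm{Small}=\int_0^\infty s_t\,dt$.

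The small blocks that avoid $C_0$, over all $t$, form a laminar family. For each maximal member $S$, let $P_S$ consist of the groups of $\mathcal C^*$ inside $S$. Let $h_S>0$ be the spacing between $S$ and $\mathcal X\setminus S$, and give $P_S$ the level $j$ with $\tau_j\le h_S<\tau_{j+1}$. These pieces form a strict packing. It is admissible because it leaves out $k-f\ge1$ groups of $\mathcal C^*$, each with at least $L\ge\lambda$ points.

Let $B$ be a small $t$-block that avoids $C_0$, and let $S\supseteq B$ be maximal. We claim that $t\le h_S$. Indeed, $S$ is a $t'$-block for some $t'\le h_S$. If $t>h_S$, then $B$ is a union of $t'$-blocks, so $B=S$. But $S$ is not $t$-isolated, a contradiction. It follows that
$$\mathrm{Small}\le\sum_SY_S,\qquad\text{where }Y_S=\int_0^{h_S}b_t(P_S)\,dt .$$

If $P_S$ has level $j$, then $Y_S\ge\tau_j\ge M^5\tau_{j-r}$. Therefore
$$Y_S\le M\tau_{j-r}+\sum_{i=j-r}^j(\tau_{i+1}-\tau_i)\,b_{\tau_i}(P_S)\le\delta Y_S+(1+\delta)\,\mathrm{val}(P_S),$$
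and so $\mathrm{val}(P_S)\ge(1-2\delta)Y_S$. ∎

The next lemma handles packings that use a bounded number of levels.

**Lemma 4.5.** Let $J$ be a set of at most $Mr$ levels. In polynomial time we can compute a list $\Lambda_J$ of packings with levels in $J$, including the empty packing, such that:

(a) every piece in these packings has at most $M$ groups and at most $2ML$ points, and every group has at least $(1-2\delta)L$ points;

(b) for every strict packing with levels in $J$, some packing in $\Lambda_J$ has the same number of groups, at most as many points, and at least the same value.

*Proof.* Let $u=L/M^3$ and $U=\{0,u,2u,\dots,ML\}$. Call an atom *tiny* if it has at most $\delta L$ points. We use three kinds of objects.

- A *shape* $\sigma$ consists of a level $j\in J$, a number $m\in[M]$, and partitions $\Pi_{\tau_i}$ of $[m]$ for $j-r\le i\le j$.
- A *role* is a pair $(\sigma,y)$ with $y\in U^m$. A set *can play* this role if it is a $\tau_j$-atom and has a coloring that fits $\sigma$ and whose profile, rounded down to multiples of $u$, equals $y$. Lemma 3.3(c) decides this and supplies the coloring.
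- A *configuration* consists of a shape $\sigma$, a list of fewer than $M^2$ roles $(\sigma,y^1),(\sigma,y^2),\dots$, and a *demand* $d\in U^m$. We require that the entries of $d+\sum_py^p$ are all at least $(1-\delta)L$ and add up to at most $ML$.

The number of objects of each kind is bounded by a function of $M$.

*Selecting atoms.* A *selection* is a family of disjoint labeled atoms. An atom may be labeled with a role that it can play. A tiny $\tau_j$-atom with $j\in J$ may instead be labeled with $j$. The *signature* of a selection records the number of atoms with each role, the number of points with each label $j$, and the total number of points.

A signature has a bounded number of entries, each in $\{0,\dots,n\}$, so there are polynomially many. We compute all achievable signatures, with one selection for each, bottom-up in the laminar family of atoms. A selection inside an atom $A$ is either $A$ itself with a label, or a union of (possibly empty) selections inside the maximal proper subatoms of $A$. In the second case the signatures add, and we process the subatoms one at a time.

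*Building packings.* We enumerate every achievable signature together with every multiset of at most $n$ configurations such that:

- each role occurs exactly as often as the signature says;
- for each $j$, the demands of the level-$j$ configurations add up to at most the number of points labeled $j$.

There are polynomially many such pairs. For each pair, we take the stored selection and build one piece per configuration, in two stages.

First, each occurrence of a role receives its own atom with that label, colored accordingly. Second, for each color $c$ of a level-$j$ configuration, we add unused atoms labeled $j$, colored entirely with $c$, until they contribute at least $d_c-\delta L$ points. These atoms are tiny, so they contribute at most $d_c$ points, and hence the supply never runs out.

The groups of the piece are its color classes. Each has at least $(1-2\delta)L$ points. Their union is $\tau_j$-isolated and has at most $ML+M\cdot M^2u\le2ML$ points. The packings built in this way form $\Lambda_J$, and (a) holds.

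Moreover, the coloring of each piece fits its shape, because fitting is checked inside each $\tau_j$-atom and monochromatic atoms always fit. By Lemma 3.3(a), the piece has $b_{\tau_i}\ge|\Pi_{\tau_i}|$ for $j-r\le i\le j$.

*Proof of (b).* Consider a level-$j$ piece of a strict packing. It has at most $M$ groups. Color it by its groups and let $\sigma$ be the shape given by Lemma 3.3(b). Fewer than $M^2$ of its $\tau_j$-atoms are not tiny. Label each of those with the role given by $\sigma$ and its rounded profile. Label the tiny ones with $j$, and let $d$ be the profile of their union, rounded down to multiples of $u$. Rounding costs each color at most $M^2u=\delta L$, so we obtain a configuration.

Doing this for all pieces gives a signature and a multiset of configurations that the algorithm enumerates. The packing built from them has the same number of groups and at least the same value. Its number of points is at most the total recorded in the signature, which is the number of points of the strict packing. ∎

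We now combine different ranges of levels. For $a\in\{0,\dots,M-1\}$, delete from $\mathbb Z$ every $j$ with $\lfloor j/r\rfloor\equiv a\pmod M$. The remaining maximal intervals are the *$a$-bands*. Each has $(M-1)r$ levels, and consecutive bands are separated by $r$ deleted levels.

> **Algorithm 2:** `PackSmall`
>
> For $a=0,\dots,M-1$:
>
> 1. Compute $\Lambda_J$ for each $a$-band $J$ that contains $\lfloor\log_{1+\delta}d\rfloor$ for some positive input distance $d$.
> 2. Choose one packing from each list so that the resulting collection $\mathcal Q$ of pieces is admissible and has maximum value.
> 3. Call a point of a piece $P\in\mathcal Q$ *contested* if it also lies in a piece of $\mathcal Q$ from a higher band. Discard every piece with more than $\delta L$ contested points, and remove the contested points from every other piece.
> 4. If $f$ groups remain, split the uncovered points into $k-f$ further groups with at least $\lambda$ points each.
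>
> Return the best of the $M$ clusterings.

**Lemma 4.6.** Algorithm 2 runs in polynomial time and returns a $(k,\lambda)$-clustering $\mathcal A_2$ with $\text{MST-Sp}(\mathcal A_2)\ge(1-4\delta)\,\mathrm{Small}$.

*Proof.* Step 1 involves at most $n^2$ bands, and their thresholds have polynomial bit length. Step 2 is a dynamic program over the bands that stores the best value for each pair $(f,N)$ with $f<k$ and $N\le n$. It has a solution, since the empty collection is admissible. So the running time is polynomial.

*Step 2.* Each level is deleted for exactly one $a$. Hence, for some $a$, dropping the pieces with deleted levels from the packing of Lemma 4.4 loses at most a $\delta$ fraction of its value. Dropping groups of size at least $\lambda$ preserves admissibility. So does replacing the part in each band by the packing given by Lemma 4.5(b). For this $a$, therefore,
$$\mathrm{val}(\mathcal Q)\ge(1-\delta)(1-2\delta)\,\mathrm{Small}.\tag{3}$$

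*Step 3.* The surviving pieces are pairwise disjoint, and their groups have at least $(1-3\delta)L\ge\lambda$ points. They form an admissible packing, since we only dropped groups of size at least $\lambda$ and removed points.

A surviving piece of level $j$ loses no value. Indeed, the union $Z$ of all pieces of $\mathcal Q$ from higher bands is $\tau_j$-isolated. So if $S$ is $t$-isolated with $t\le\tau_j$, then so is $S\setminus Z$. As no group becomes empty, $b_t$ does not decrease.

Next we bound the discarded value. By (2), the value of a discarded piece of level $j$ is covered by a charge of $M\tau_j/(\delta L)=M^2\tau_j/L$ on each of its contested points. Pass each charge to a piece $P'\in\mathcal Q$ from a higher band that contains the point.

Suppose $P'$ has level $j'$. Each of its at most $2ML$ points lies in at most one piece per band. Every level $j$ in the $s$-th band below that of $P'$ has $\tau_j\le M^{-5s}\tau_{j'}$. By (2), the total charge on $P'$ is at most
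$$2ML\cdot\frac{M^2}{L}\,\tau_{j'}\sum_{s\ge1}M^{-5s}\le\frac{4\tau_{j'}}{M^2}\le\frac{8}{M^2}\,\mathrm{val}(P')\le\delta\,\mathrm{val}(P').$$
So the packing $\mathcal Q'$ left by Step 3 has $\mathrm{val}(\mathcal Q')\ge(1-\delta)\,\mathrm{val}(\mathcal Q)$.

*Step 4.* By admissibility, this step can be carried out and adds at least one group. Let $\mathcal A$ be the resulting $(k,\lambda)$-clustering. Fix $t$, and consider the pieces of $\mathcal Q'$ whose level $j$ has $\tau_j\ge t$. Their $t$-blocks, together with the complement of their union, are disjoint non-empty $t$-isolated unions of groups of $\mathcal A$. Thus $b_t(\mathcal A)-1\ge\sum_Pb_t(P)$, where the sum is over those pieces.

Lemma 3.1 and (2) now give $\text{MST-Sp}(\mathcal A)\ge\mathrm{val}(\mathcal Q')$. Together with (3), this proves the lemma. ∎

### 4.4 The combined algorithm

We can now prove our main result.

**Theorem 4.7.** For every fixed $0<\epsilon<1/2$, the better of $\mathcal A_1$ and $\mathcal A_2$ gives a $(1-\epsilon,\,1/2-\epsilon)$-approximation for the MST-Sp criterion.

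*Proof.* By Lemmas 4.3 and 4.6, both are $(k,\lfloor(1-\epsilon)L\rfloor)$-clusterings computed in polynomial time. The better one has MST-Sp at least
$$(1-6\delta)\max\{\mathrm{Large},\mathrm{Small}\}\ge\Big(\frac12-3\delta\Big)OPT\ge\Big(\frac12-\epsilon\Big)OPT.\qquad∎$$

The last two theorems show that the size factor $1-\epsilon$ cannot be replaced by 1, and that the ratio cannot be brought arbitrarily close to 1. Both hold already for ultrametrics. They are proved in the appendix.

**Theorem 4.8.** Unless $P=NP$, there is no $(1,\gamma)$-approximation for the MST-Sp criterion for any constant $\gamma>0$.

**Theorem 4.9.** There is a constant $\gamma_0<1$ such that, unless $P=NP$, there is no $(\beta,\gamma_0)$-approximation for the MST-Sp criterion for any constant $\beta\in(2/3,1]$.

## 5 Final Remarks

We have shown that MST-Sp admits a constant approximation under an arbitrarily small relaxation of the size constraint, and that it admits none under the exact constraint unless $P=NP$.

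The exponent in the running time of Algorithm 2 grows quickly with $1/\epsilon$, so that algorithm is of theoretical interest. Algorithm 1 needs only the single-linkage hierarchy and subset-sum computations. We have not evaluated either of them experimentally.

Two questions remain open. The first is to determine the best ratio with size factor $1-\epsilon$, which our results place between $1/2-\epsilon$ and $\gamma_0$. The second is whether a $(\beta,1)$-approximation exists for some constant $0<\beta\le2/3$.

## References

- [AFWZ95] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity* 5:60–75, 1995.
- [CRT05] B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.* 34, 2005.
- [GP13] M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. *FOCS*, 2013.
- [HM85] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
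- [HS87] D. Hochbaum, D. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34, 1987.
- [KKMR11] H. Karloff, F. Korn, K. Makarychev, Y. Rabani. On parsimonious explanations for 2-D tree- and linearly-ordered data. arXiv:1101.1941, 2011.
- [LM23] E. Laber, L. Murtinho. Optimization of inter-group criteria for clustering with minimum size constraints. *NeurIPS*, 2023. arXiv:2401.07091.
- [W97] G. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Oper. Res. Lett.* 20, 1997.

## Appendix A: Independent Sets and Zero-Sum Partitions

Both reductions start from the following result, in which $\alpha(G)$ is the independence number.

**Theorem A.1** ([AFWZ95]). For every $c>0$ there is a $\Delta$ such that, unless $P=NP$, no polynomial-time algorithm finds an independent set of size at least $c\,\alpha(G)$ in every graph $G$ of maximum degree at most $\Delta$.

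Fix constants $\Delta\ge1$ and $\eta>0$, and set $K=(\Delta+2)^2$ and $h=\lceil K/\eta\rceil$. Let $G=(V,E)$ be a graph with $V\neq\emptyset$ and maximum degree at most $\Delta$. Define
$$\alpha=\alpha(G),\qquad I=V\cup E\cup\{*\},\qquad\nu=|I|,\qquad D=\lceil8h\Delta\ln\nu\rceil+1 .$$
Since $|V|\le(\Delta+1)\alpha$, we have $\nu\le K\alpha$. Also $D=O(\log\nu)$.

We choose vectors $a_e\in\{0,1\}^D$, for $e\in E$, such that the sum modulo 2 over any non-empty set of at most $h\Delta$ edges has at least $D/4$ ones. They are chosen one at a time. The next vector must be at Hamming distance at least $D/4$ from each of at most $\nu^{h\Delta}$ sums of earlier vectors. By Hoeffding's inequality, each sum excludes at most an $e^{-D/8}$ fraction of $\{0,1\}^D$. Since $\nu^{h\Delta}e^{-D/8}<1$, a valid vector exists, and exhaustive search finds it in polynomial time.

Now assign an integer vector to each element of $I$:
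$$x_e=a_e\ \ (e\in E),\qquad x_v=-\sum_{e\ni v}a_e\ \ (v\in V),\qquad x_*=\sum_{e\in E}a_e .$$
Then $\sum_{i\in I}x_i=0$ and $\sum_{i\in I}\|x_i\|_\infty\le4\nu$.

For a non-empty $B\subseteq I$, write $x_B=\sum_{i\in B}x_i$. Call $B$ *short* if $|B|\le h$ and $*\notin B$. Call it *balanced* if $\|x_B\|_1<D/4$.

**Lemma A.2.**

(a) $I$ has a partition into $\alpha+1$ sets $B$ with $x_B=0$.

(b) In any partition of $I$, at most $1+\eta\alpha$ parts are not short.

(c) From $p$ disjoint short balanced sets we can compute an independent set of size $p$ in polynomial time.

*Proof.* (a) For each vertex $v$ of a maximum independent set, take $v$ together with its incident edges. The remaining elements, which include $*$, form the last part.

(b) One part contains $*$, and at most $\nu/h\le\eta\alpha$ parts have more than $h$ elements.

(c) Let $B$ be short and balanced. Then $x_B=\sum_ec_ea_e$, where $c_e$ is the indicator of $e\in B$ minus the number of endpoints of $e$ in $B$. At most $h\Delta$ coefficients are non-zero.

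Suppose that some coefficient is non-zero. Divide all of them by their greatest common divisor and reduce modulo 2. By the choice of the $a_e$, the vector $x_B$ has at least $D/4$ non-zero entries, which contradicts balance.

So all $c_e$ vanish. Hence $B$ contains a vertex, together with all edges incident to it. Vertices chosen in this way from disjoint sets are distinct and non-adjacent. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Theorem 4.8

Suppose there is a $(1,\gamma)$-approximation. Take $\Delta$ from Theorem A.1 with $c=\gamma/2$, and use the construction of Appendix A with $\eta=\gamma/4$.

Let $Q=h\Delta+1$ and $L=Q^D$, which is polynomial in $\nu$. For each $i\in I$, create a set $\mathcal X_i$ of points with
$$1\le|\mathcal X_i|\le L\qquad\text{and}\qquad|\mathcal X_i|\equiv\sum_{j=1}^DQ^{j-1}x_{i,j}\pmod L .$$
The total number $n$ of points is a multiple of $L$, and we set $k=n/L$. Let $W=\lceil4k/\gamma\rceil$. Distinct points are at distance 1 if they lie in the same $\mathcal X_i$, and at distance $1+W$ otherwise.

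The $(1+W)$-blocks of a $k$-clustering induce a partition of $I$. If it has $z$ parts, then by Lemma 3.1 the clustering has MST-Sp equal to $k-1+W(z-1)$.

For each part $B$ of the partition in Lemma A.2(a), the size of $\bigcup_{i\in B}\mathcal X_i$ is a positive multiple of $L$. Cutting these sets into groups of size $L$ shows that $OPT\ge W\alpha$. Hence the clustering returned by the algorithm has
$$z-1\ge\gamma\alpha-\gamma/4\ge3\gamma\alpha/4.$$
By Lemma A.2(b), at least $\gamma\alpha/2$ of its parts are short.

Since $n=kL$, every returned group has exactly $L$ points. So every part $B$ satisfies $\sum_jQ^{j-1}x_{B,j}\equiv0\pmod{Q^D}$. If $B$ is short, then $|x_{B,j}|<Q$ for all $j$. Reducing modulo $Q,Q^2,\dots,Q^D$ in turn gives $x_B=0$, so $B$ is balanced.

Lemma A.2(c) now yields an independent set of size at least $\gamma\alpha/2$. By Theorem A.1, $P=NP$. ∎

### B.2 Proof of Theorem 4.9

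Take $\Delta$ from Theorem A.1 with $c=1/2$, and use the construction of Appendix A with $\eta=1/48$. Then $D\ge384K\ln2>192K$. Define
$$\gamma_0=1-\frac1{5000K},\qquad w=\Big\lceil\frac1{3\beta-2}\Big\rceil,\qquad L=3w,\qquad W=\frac D{24}.$$
Note that $\gamma_0$ does not depend on $\beta$, and that $\lfloor\beta L\rfloor>2w$. Let $R_i=3\|x_i\|_\infty$, $R_B=\sum_{i\in B}R_i$ and $R=R_I\le12\nu$.

**The instance.** Each coordinate of $x_i$ is encoded at its own distance scale. For $i\in I$, the set $\mathcal X_i$ is the disjoint union of a *core* with $L$ points and a number of *satellites*. A satellite is either *double*, with $2w$ points, or *single*, with $w$ points. Each satellite has a rank in $[D]$, and the core has rank $D+1$.

For each $j\in[D]$, the numbers of double and single satellites of rank at most $j$ in $\mathcal X_i$ are, respectively,
$$2^j(R_i+x_{i,j})\qquad\text{and}\qquad2^j(R_i-x_{i,j}).$$
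These numbers are non-negative and non-decreasing in $j$, because $|x_{i,j}|\le R_i/3$. We set $k=\nu+2^DR$, so that $n=kL$. The instance has polynomial size.

The distance between two distinct points is:

- $1+W$, if they lie in different sets $\mathcal X_i$;
- $2^{-D}$, if they lie in the same core or in the same satellite;
- $2^{1-j}$ otherwise, where $j$ is the smaller of their two ranks.

For $t\le2^{-D}$, every $k$-clustering has $b_t=k$. For $t\in T_j:=(2^{-j},2^{1-j}]$, the $t$-atoms in $\mathcal X_i$ are its satellites of rank at most $j$ and one further atom, which contains the core. For $t\in(1,1+W]$, the $t$-atoms are the sets $\mathcal X_i$. Let
$$\Phi=(k-1)2^{-D}+DR\le25D\nu\le600KW\alpha .$$

**A lower bound on $OPT$.** Take the partition of Lemma A.2(a). Within each part, there are equally many double and single satellites of each rank. Pair them into groups of size $L$, and let each core be a group.

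This $(k,L)$-clustering has $b_t\ge2^jR+1$ for $t\in T_j$, and $b_t\ge\alpha+1$ for $t\in(1,1+W]$. Since $T_j$ has length $2^{-j}$, Lemma 3.1 gives
$$OPT\ge\Phi+W\alpha.\tag{4}$$

**An upper bound for relaxed clusterings.** Let $\mathcal C$ be any $(k,\lfloor\beta L\rfloor)$-clustering. Its $(1+W)$-blocks induce a partition of $I$ into $z$ parts, of which $z'$ are balanced.

Fix a part $B$ and $t\in T_j$. At most $|B|$ of the $t$-blocks inside $\bigcup_{i\in B}\mathcal X_i$ contain a core. Each of the others is a union of satellites of rank at most $j$ with more than $2w$ points. It therefore has at least two satellites and at least $3w$ points.

There are $2^{j+1}R_B$ such satellites, and they hold $2^j(3R_B+x_{B,j})w$ points. So the number of these blocks without a core is at most
$$2^j\min\{R_B,\ R_B+x_{B,j}/3\}=2^j\Big(R_B-\tfrac13(-x_{B,j})^+\Big).$$
Since $\sum_Bx_{B,j}=0$, we have $\sum_B(-x_{B,j})^+=\frac12\sum_B|x_{B,j}|$. Summing over the parts gives
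$$b_t(\mathcal C)\le\nu+2^j\Big(R-\frac16\sum_B|x_{B,j}|\Big)\qquad\text{for }t\in T_j.$$
Every unbalanced part has $\frac16\|x_B\|_1\ge W$. Hence, by Lemma 3.1,
$$\text{MST-Sp}(\mathcal C)\le\Phi+\nu+W(z-1)-\frac16\sum_B\|x_B\|_1\le\Phi+\nu+W(z'-1).\tag{5}$$

**Conclusion.** Let $\mathcal C$ be returned by a $(\beta,\gamma_0)$-approximation. By (4) and (5),
$$z'-1\ \ge\ \alpha-(1-\gamma_0)\frac{\Phi+W\alpha}{W}-\frac\nu W\ \ge\ \alpha-\frac{601}{5000}\alpha-\frac{24K}{D}\alpha\ \ge\ \frac34\alpha .$$
By Lemma A.2(b), at least $(3/4-\eta)\alpha\ge\alpha/2$ parts are both short and balanced. Lemma A.2(c) yields an independent set of size at least $\alpha/2$. By Theorem A.1, $P=NP$. ∎
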